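# The Exact Fractal Dimension of Stochastic Gradient Descent, for Every Dataset and Every Step-Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hausdorff dimension of the invariant measure of constant step-size stochastic gradient descent (SGD) has been proposed as a capacity measure in generalization bounds. Outside special cases, only upper bounds on it are known. We determine its value. For almost every loss function, the following holds simultaneously for all training sets of distinct points, all step-sizes and all i.i.d. mini-batch sampling schemes. Each ergodic invariant measure with a logarithmic moment is either finitely supported or exact dimensional, with dimension given by the Kaplan–Yorke formula in the sampling entropy and the Lyapunov exponents. We assume no convexity, contraction, invertibility or separation, so the result covers chaotic training with large step-sizes. It also gives a sharp criterion for fractality: a measure with infinite support has less than full dimension exactly when the mean volume contraction of one step exceeds the entropy of one mini-batch.

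## 1 Introduction

Consider the minimization of the empirical risk $\frac1n\sum_{i=1}^n\ell(w,z_i)$ over $w\in\mathbb R^d$. Let $S_1,\dots,S_m\subset\{1,\dots,n\}$ be the possible mini-batches, each of size $b$, and let $\tilde{\mathcal R}_a(w)=\frac1b\sum_{i\in S_a}\ell(w,z_i)$. SGD with step-size $\eta$ is the iterated function system (IFS)

$$w_k=h_{U_k}(w_{k-1}),\qquad h_a(w)=w-\eta\nabla\tilde{\mathcal R}_a(w),\tag{1}$$

where the $U_k$ are i.i.d. with $\mathbb P(U_k=a)=p_a$. Write $H=-\sum_ap_a\log p_a$.

Camuto et al. [1] bounded the generalization error of SGD by the upper Hausdorff dimension of its invariant measure $\mu$, under contraction and stability hypotheses. They estimated this dimension by

$$\overline{\dim}_{\mathrm H}\,\mu\le \frac{H}{-\mathbb E\log\|I-\eta\nabla^2\tilde{\mathcal R}_U(W)\|},\qquad W\sim\mu,\ U\sim p\text{ independent}.\tag{2}$$

This leaves open what the dimension is, and when it is smaller than $d$. The right-hand side sees only one singular value. It is unavailable if every mini-batch Hessian has a zero or negative eigenvalue.

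The first toy example of [1] shows the main obstacle to an exact answer. Take $\ell(w,z)=w^2/2-zw$, data $\{0,1\}$ and $b=1$. Then $\mu$ is a Bernoulli convolution, and the natural guess for its dimension is $\min\{1,\log2/|\log(1-\eta)|\}$. The guess is false when $1-\eta=(\sqrt5-1)/2$, because different mini-batch sequences produce the same iterate [18]. We show that an arbitrarily small perturbation of the loss removes all such resonances at once, in every dimension.

Our contributions are the following.

- We prove that, for almost every loss, every ergodic invariant measure with infinite support and a logarithmic moment has dimension equal to its Lyapunov dimension (Theorem 1). The Lyapunov exponents may be positive, zero or $-\infty$, and the maps $h_a$ may fold.
- The loss is drawn once. After that there is no exceptional step-size, dataset or sampling distribution.
- We obtain a necessary and sufficient condition for $\dim\mu<d$ (Corollary 1), and explicit two-sided estimates (Section 4).

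**Earlier work.** Fractal generalization bounds originate in [2]. Park et al. [3] compute the dimension for well-separated isotropic quadratics. Tuci et al. [4] treat chaotic training through a Lyapunov-type upper bound for the random attractor.

The formula we prove goes back to the Kaplan–Yorke conjecture [5]. Ledrappier and Young [6] established it for sample measures of random diffeomorphisms whose noise has suitable densities. Mini-batch noise takes finitely many values and has no density. For self-similar and affine contractions, see [7, 9, 10, 11].

The closest nonlinear result is by Feng and Simon [8]. They prove the upper bound for uniformly contracting $C^1$ systems, and equality under a transversality condition. They verify that condition for conformal systems, dominated triangular systems and their products, essentially when the contraction ratios are below $1/2$. Brown and Rodriguez Hertz [12] and Brown and Lee [13] prove that contracting and hyperbolic stationary measures of diffeomorphisms are exact dimensional. Their formulas involve entropies and partial dimensions that the exponents and $H$ do not determine in general.

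Our proof borrows several ideas. Independent perturbations along the branches of an IFS appear in [7]. Kaloshin and Hunt [15] perturb a map along discretized trajectories. Tsujii [16] uses many branches at once to overcome a union bound. The upper bound uses the covering argument of Douady and Oesterlé [17].

**Notation.** $B(x,r)$ is the closed Euclidean ball and $J_f$ is the Jacobian of $f$. For a matrix $A$, we write $\sigma_1(A)\ge\dots\ge\sigma_d(A)$ for its singular values and $\wedge^iA$ for its exterior powers, so that $\|\wedge^iA\|=\sigma_1(A)\cdots\sigma_i(A)$.

## 2 Technical Background on Dimension and Lyapunov Exponents

**Exact dimensional measures.** A probability measure $\mu$ is *exact dimensional*, with dimension $\dim\mu$, if

$$\lim_{r\to0}\frac{\log\mu(B(w,r))}{\log r}=\dim\mu\quad\text{for }\mu\text{-almost every }w.$$

Its upper and lower Hausdorff dimensions then both equal $\dim\mu$ [19, Chapter 10].

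**Invariant measures.** A probability measure is invariant for (1) if $\mu=\sum_ap_a(h_a)_*\mu$. It defines a stationary process $(U_k,w_k)_{k\in\mathbb Z}$ satisfying (1), in which $w_k\sim\mu$ and $U_k$ is independent of everything before time $k$. We call $\mu$ *ergodic* if this process is ergodic. A unique invariant measure is always ergodic.

**Lyapunov dimension.** Let $A_k=I-\eta\nabla^2\tilde{\mathcal R}_{U_k}(w_{k-1})$. Suppose that $\mu$ is ergodic and these matrices are bounded. By Kingman's theorem, almost surely,

$$\frac1T\log\|\wedge^i(A_0\cdots A_{-T+1})\|\to\Lambda(i):=\inf_T\frac1T\,\mathbb E\log\|\wedge^i(A_0\cdots A_{-T+1})\|.$$

Consequently $\frac1T\log\sigma_i(A_0\cdots A_{-T+1})$ converges to a constant $\lambda_i\in[-\infty,\infty)$, and $\Lambda(i)=\lambda_1+\dots+\lambda_i$. Set $\Lambda(0)=0$ and $\Lambda(i+t)=\Lambda(i)+t\lambda_{i+1}$ for $0<t<1$. The function $\Lambda$ is concave. The *Lyapunov dimension* of $\mu$ is

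$$D:=\sup\{s\in[0,d]:\ H+\Lambda(s)\ge0\}.\tag{3}$$

If $D<d$ and $i=\lfloor D\rfloor$, this reads

$$D=i+\frac{H+\lambda_1+\dots+\lambda_i}{|\lambda_{i+1}|}.$$

## 3 The Dimension Formula for SGD

Data points lie in $\mathbb R^{d_z}$. We start from any base loss $\ell_0$ with the following regularity.

**H1.** The function $\ell_0$ is $C^2$ on $\mathbb R^d\times\mathbb R^{d_z}$. For every ball $Z\subset\mathbb R^{d_z}$, the Hessian $\nabla_w^2\ell_0$ is bounded and Lipschitz on $\mathbb R^d\times Z$.

This covers least squares and logistic regression, with or without weight decay. It also covers one hidden-layer sigmoid networks with fixed output weights. The second assumption describes the runs that we consider.

**H2.** The points $z_1,\dots,z_n$ are distinct and $\eta>0$. There are $m\ge2$ distinct mini-batches, and each $p_a$ is positive. The measure $\mu$ is invariant and ergodic, and $\int\log(1+|w|)\,d\mu<\infty$.

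The moment condition allows power-law tails. One inequality needs no genericity.

**Proposition 1.** *For every loss satisfying **H1**, and under **H2**,*

$$\limsup_{r\to0}\frac{\log\mu(B(w,r))}{\log r}\le D\quad\text{for }\mu\text{-almost every }w.$$

We now define "almost every loss", in the manner of the theory of prevalence [14]. Fix an integer $\kappa\ge3$ and an amplitude $\tau>0$. Let $\chi$ be a smooth function supported in $[-1,1]^{d+d_z}$ and equal to $1$ on a neighborhood of $[-\frac12,\frac12]^{d+d_z}$. Put

$$\ell(w,z)=\ell_0(w,z)+\tau\sum_{j\ge1}2^{-\kappa j}\sum_{c=(c_w,c_z)\in2^{-j}\mathbb Z^{d+d_z}}\langle t_{j,c},w-c_w\rangle\,\chi\big(2^j((w,z)-c)\big),\tag{4}$$

where the *coefficients* $t_{j,c}$ are independent and uniform on $[-1,1]^d$. The $k$-th derivatives of level $j$ are $O(\tau2^{-j(\kappa+1-k)})$. Hence $\|\ell-\ell_0\|_{C^\kappa}=O(\tau)$ for all values of the coefficients, and $\ell$ satisfies **H1**.

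**Theorem 1.** *Let $\ell_0$ satisfy **H1**. For almost every choice of the coefficients, the loss (4) has the following property. For every $n$, and every dataset, step-size, sampling scheme and measure $\mu$ satisfying **H2**, either $\mu$ is finitely supported, or $\mu$ is exact dimensional and*

$$\dim\mu=D.$$

The first alternative cannot be dropped: a common critical point of all the sample losses carries an invariant Dirac mass. For compactly supported measures, the theorem holds for every $\ell_0\in C^3$ without global bounds. Indeed, it suffices to apply it to a sequence of smooth cutoffs of $\ell_0$ in $w$.

The difficulty is that $\mu$ depends on the coefficients in an unknown way. We therefore bound, uniformly over starting points, the weight of the mini-batch sequences that end in a given small ball. Consider $Q$ trajectories, one after another. When a trajectory visits a place used by no other step, an unseen coefficient acts on it as fresh noise. After its last such visit it must follow the earlier trajectories, which costs entropy $H$ per step. This cost offsets the contraction of $D$-dimensional volume.

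Since $Q$ is arbitrary, the estimate survives a union bound over exponentially fine nets of starting points, datasets and step-sizes. It does require that trajectories rarely return to their own past. We first prove this at an extremely small scale, by counting degrees of freedom, and then improve the scale by applying the estimate repeatedly.

**Corollary 1.** *In the setting of Theorem 1, let $\mu$ have infinite support. Then $\dim\mu<d$ if and only if*

$$-\,\mathbb E\log\big|\det\big(I-\eta\nabla^2\tilde{\mathcal R}_U(W)\big)\big|>H.$$

For these losses, Theorem 1 identifies the capacity term in [1, Theorem 1]. It also shows that the local dimension, whose existence is assumed there, does exist.

## 4 Analytical Estimates for the Dimension

Throughout this section, $\ell$ is a loss given by Theorem 1, **H2** holds, and $\mu$ has infinite support. Let $J=I-\eta\nabla^2\tilde{\mathcal R}_U(W)$.

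**Weight decay.** When most singular values of $J$ are close to a common value, one step determines the dimension up to a small error.

**Proposition 2.** *Let $\gamma>0$ and $V=\mathbb E\sum_i|\gamma+\log\sigma_i(J)|$. Then*

$$\min\Big\{d,\frac{H-V}{\gamma}\Big\}\le\dim\mu\le\frac{H+V}\gamma .$$

Expanding directions are allowed here, so the estimate also applies when (2) does not.

**Least squares.** Let $\ell_0(w,(x,y))=\frac12(\langle x,w\rangle-y)^2+\frac\lambda2|w|^2$, and sample uniformly from a partition of the data into $n/b$ batches.

**Proposition 3.** *Suppose $0<\eta\lambda<1$ and $\eta\max_i|x_i|^2\le(1-\eta\lambda)/2$. If $\tau$ is sufficiently small, then*

$$\min\Big\{d,\frac{\log(n/b)-1}{-\log(1-\eta\lambda)}\Big\}\le\dim\mu\le\frac{\log(n/b)+1}{-\log(1-\eta\lambda)}.$$

Thus the upper bound of [1, Proposition 2], capped at $d$, is essentially attained by almost every nearby loss.

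**Small total curvature.** Let $\|\cdot\|_*$ denote the nuclear norm.

**Proposition 4.** *If $\eta\|\nabla^2\tilde{\mathcal R}_U(W)\|\le\frac12$ almost surely and $2\eta\,\mathbb E\|\nabla^2\tilde{\mathcal R}_U(W)\|_*\le H$, then $\dim\mu=d$.*

For uniformly drawn batches, $H=\log\binom nb\ge b\log(n/b)$. In the regime of Proposition 4, a generalization bound in terms of $\dim\mu$ reduces to parameter counting.

## 5 Conclusion

For almost every loss, the dimension of a non-trivial invariant measure of SGD is determined by the sampling entropy and the Lyapunov spectrum, whatever the data and hyperparameters. The result has three limitations. The perturbation has arbitrary but finite smoothness, and does not preserve a given architecture. The theorem does not say at which scale the limiting dimension becomes visible. It evaluates the capacity term of [1], but does not remove the stability constant from their bound.

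# Appendix

Section A fixes conventions and proves two preliminary lemmas. Section B proves Proposition 1, Section C proves Theorem 1, and Section D contains the remaining proofs.

## A Further Background

### A.1 Conventions

Fix $n$, the batches $S_1,\dots,S_m$ and an integer $R\ge2$. Let $\Theta$ be the set of parameters $\theta=(\eta,z_1,\dots,z_n,p)$ with

$$R^{-1}\le\eta\le R,\qquad |z_i|\le R,\qquad |z_i-z_{i'}|\ge R^{-1}\ (i\ne i'),\qquad p_a\ge R^{-1}.$$

Countably many such sets cover all cases, so it suffices to treat one. With $q=1+nd_z+m$, the set $\Theta$ contains a $\rho$-net of at most $C\rho^{-q}$ points for each $\rho\le1$. Constants $C,c>0$ may change from line to line. They depend only on $\ell_0,\tau,\kappa,\chi$ and $\Theta$, and in particular not on the $\varepsilon$ used below.

By **H1**, there is $L\ge2$ such that, for all coefficients and all $\theta\in\Theta$:

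- $\|J_{h_a}\|\le L$ and $1+|h_a(w)|\le L(1+|w|)$;
- $J_{h_a}(w)$ is $L$-Lipschitz in $(w,\theta)$, and $h_a(w)$ is $L(1+|w|)$-Lipschitz in $\theta$.

For a word $u=(u_1,\dots,u_T)$, let $h_u=h_{u_T}\circ\dots\circ h_{u_1}$, and call $p_u=\prod_kp_{u_k}$ its *weight*. Let $P^T(x,\cdot)$ be the law of $h_u(x)$ under these weights. By **H2** and the Borel–Cantelli lemma, $\log(1+|w_{-N}|)=o(N)$ almost surely.

Let $\delta=2^{-j}$. We call the lattice points $c$ of level $j$ *sites*, and say that $x$ *touches* $c$ if $|x-c_w|_\infty\le\delta$. Let $c(x,i)$ be the site nearest to $(x,z_i)$, with a fixed rule for ties. For large $j$, (4) gives three facts.

- **(F1)** $h_a(x)$ does not depend on $t_{j,c}$ unless $x$ touches $c$. Two points touching the same site are within $2\sqrt d\,\delta$ of each other.
- **(F2)** The point $x$ touches $c(x,i)$. The coefficient $t$ of this site enters $h_a(x)$ as the additive term $-(\tau\eta/b)\delta^\kappa t$ if $i\in S_a$, and does not enter otherwise.
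- **(F3)** Deleting all of level $j$ changes $h_a$ and $J_{h_a}$ by at most $\delta$, uniformly.

### A.2 Two preliminary lemmas

**Lemma 1.** *Let $E_N$ be events, determined by $w_{-N}$ and $U_{-N+1},\dots,U_0$, that almost surely occur for all large $N$. Suppose that $\mathbb P(E_N,\ w_0\in B(y,r_N)\mid w_{-N})\le M_N$ for all $y$ and all large $N$. Then almost surely, for all large $N$,*

$$\max\{P^N(w_{-N},B(w_0,r_N)),\ \mu(B(w_0,r_N))\}\le N^2M_N.$$

*Proof.* Condition on $w_{-N}$, and let $\nu$ be either of the two measures. Take a maximal $r_N$-separated subset of $Y=\{y:\nu(B(y,r_N))>N^2M_N\}$. The $r_N$-balls around its points cover $Y$ and have bounded overlap, so there are at most $C/(N^2M_N)$ of them. Hence $\mathbb P(E_N,\ w_0\in Y)\le C/N^2$, which is summable. ∎

**Lemma 2.** *Let $0<D_*<D$, $s=\lceil D_*\rceil$ and $\varepsilon>0$. Almost surely, for all large $N$ and all $0\le l\le N$, there are an orthonormal basis $e_1,\dots,e_d$ and positive numbers $\alpha_1,\dots,\alpha_s$ such that*

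$$\alpha_1\cdots\alpha_{s-1}\,\alpha_s^{D_*-s+1}\ge e^{-lH-\varepsilon N/2},$$

*and $|B_0\cdots B_{-l+1}e|\ge\alpha_i|e|$ for all $i\le s$, all $e\in\operatorname{span}(e_1,\dots,e_i)$ and all matrices with $\|B_k-A_k\|\le2e^{-\varepsilon N/2}$.*

*Proof.* By concavity, $H+\Lambda(D_*)\ge0$. In particular $\Lambda(i)$ is finite for $i\le s$. Write $A_{(k,k']}=A_{k'}\cdots A_{k+1}$. We first show that, uniformly over $-N\le k\le k'\le0$,

$$\log\|\wedge^iA_{(k,k']}\|=(k'-k)\Lambda(i)+o(N).\tag{5}$$

Fix $T$, and let $f_\nu=\log\|\wedge^iA_{(\nu-T,\nu]}\|$, which is integrable. Split the product into blocks of length $T$ and average over the $T$ offsets. This bounds the left side of (5) by

$$\frac1T\sum_{\nu=k+T}^{k'}f_\nu+2Td\log L.$$

By Birkhoff's theorem, this is $(k'-k)\mathbb Ef_0/T+o(N)$ uniformly. Since $\mathbb Ef_0/T$ can be made arbitrarily close to $\Lambda(i)$, the upper bound in (5) follows. For the lower bound, combine Kingman's theorem on $(-N,0]$ with the upper bounds on $(-N,k]$ and $(k',0]$.

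Now let $A=A_{(-l,0]}$ and $B=B_0\cdots B_{-l+1}$. Expand $\wedge^iB$ in the errors $\wedge^iB_k-\wedge^iA_k$, each of norm at most $Ce^{-\varepsilon N/2}$. There are at most $N^\nu$ terms with $\nu$ errors, and each contains $\nu+1$ unperturbed products, possibly empty. By (5),

$$\|\wedge^iB-\wedge^iA\|\le e^{l\Lambda(i)+o(N)}\sum_{\nu\ge1}\big(e^{-\varepsilon N/2+o(N)}\big)^\nu\le\tfrac12\|\wedge^iA\|.$$

Let $e_1,\dots,e_d$ be the right singular vectors of $A$. For a unit vector $e\in\operatorname{span}(e_1,\dots,e_i)$,

$$\tfrac12\|\wedge^iA\|\le|(\wedge^iB)(e_1\wedge\dots\wedge e_i)|\le|Be|\,\|\wedge^{i-1}B\|\le2|Be|\,\|\wedge^{i-1}A\|.$$

So we may take $\alpha_i=\sigma_i(A)/4$. By (5), the product in the statement is then $e^{l\Lambda(D_*)+o(N)}$, and $\Lambda(D_*)\ge-H$. ∎

## B Proof of Proposition 1

Fix $\gamma>0$ and $T\ge1$. Put $\beta=e^{-\gamma T}$ and $F(A)=\sum_i\log^+(\sigma_i(A)/\beta)$. Choose $\rho$ so small that, on any cube of side $\rho'\le\rho$, each $h_u$ with $|u|=T$ is within $\beta\rho'$ of its linearization at any point of the cube.

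Let $\mathcal D_k$ be the grid of cubes of side $\rho\beta^k$, and let $\Delta_k(x)\in\mathcal D_k$ contain $x$. Covering an ellipsoid shows that $h_u(\Delta_k(x))$ meets at most $Ce^{F(J_{h_u}(x))}$ cubes of $\mathcal D_{k+1}$, with $C$ depending only on $d$.

Define a random sequence of cubes as follows. Draw $\Delta\in\mathcal D_0$ with probability proportional to $(1+\operatorname{dist}(0,\Delta))^{-d-1}$. Given a cube of $\mathcal D_k$, draw a word $u$ of length $T$ with probability $p_u$. Then choose uniformly among the cubes of $\mathcal D_{k+1}$ that meet its image under $h_u$. Let $\pi_k$ be the law of the $k$-th cube. Following the cubes $\Delta_i(w_{(i-k)T})$ for $0\le i\le k$ gives

$$-\log\pi_k(\Delta_k(w_0))\le o(k)-\sum_{i=-kT+1}^0\log p_{U_i}+\sum_{i=0}^{k-1}\big(C+F(A_{(-(i+1)T,-iT]})\big).$$

The set $\{x:\mu(\Delta_k(x))<k^{-2}\pi_k(\Delta_k(x))\}$ has $\mu$-measure at most $k^{-2}$. The Borel–Cantelli lemma and Birkhoff's theorem therefore give, almost surely,

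$$\limsup_{r\to0}\frac{\log\mu(B(w_0,r))}{\log r}\le\frac1\gamma\Big(H+\frac CT+\frac1T\mathbb E\big[F(A_{(-T,0]})\mid\mathcal I_T\big]\Big),$$

where $\mathcal I_T$ is the invariant $\sigma$-algebra of the $T$-step shift. As $T\to\infty$, the variable $F(A_{(-T,0]})/T$ converges boundedly to $\sum_i(\lambda_i+\gamma)_+$. The conditional expectations thus converge in $L^1$, and almost surely along a subsequence. We obtain the upper bound

$$\gamma^{-1}\Big(H+\sum_i(\lambda_i+\gamma)_+\Big).$$

If $D<d$ and $\lambda_{\lfloor D\rfloor+1}$ is finite, take $\gamma=-\lambda_{\lfloor D\rfloor+1}$. Otherwise let $\gamma\to\infty$. In both cases the bound becomes $D$. ∎

## C Proof of Theorem 1

For a function $J:\mathbb N\to\mathbb N$, call $\mu$ *$J$-separated* if, almost surely:

- **(S1)** $\min_{1\le k\le T}|w_0-w_{-k}|>2^{-J(T)}$ for all large $T$;
- **(S2)** $\limsup_{T\to\infty}\frac1T\log P^T\big(w_{-T},B(w_0,2^{-J(T)})\big)\le-H$.

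### C.1 Separation at a very small scale

**Lemma 3.** *For almost all coefficients, the following holds for all large $j$ and all $\theta\in\Theta$. Let $V\subset B(0,2^j)$ consist of at most $j$ points, pairwise more than $2^{-j/2}$ apart. For $y\in V$, let $\deg(y)$ be the number of letters $a$ with $\operatorname{dist}(h_a(y),V)\le2^{-j^3}$. Then*

$$\sum_{y\in V}\min\{2,\deg(y)\}\le|V|+q.$$

*Proof.* Put $\rho=2^{-j^3}$ and $v=|V|$. If the inequality fails, select $v+q+1$ pairs $(y,a)$, at most two for each $y$, each with a target in $V$ within $\rho$ of $h_a(y)$. Round $\theta$ and the points of $V$ to $\rho$-nets. Each selected image is then within $C2^j\rho$ of its target. The number of rounded configurations, including the choice of pairs and targets, is at most $2^{Cj^2}\rho^{-q-dv}$.

Fix one configuration. For each selected pair $(y,a)$, choose $i\in S_a$ outside the other batch selected at $y$, if there is one. This is possible because the batches are distinct and have equal size. By (F1) and (F2), the level-$j$ coefficient at $c(y,i)$ moves $h_a(y)$ and no other selected image.

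Given all remaining coefficients, the selected images are therefore independent and uniform on cubes of side at least $c2^{-\kappa j}$. The configuration has probability at most $2^{Cj^2}\rho^{d(v+q+1)}$. The total failure probability at level $j$ is at most $2^{Cj^2}\rho$, which is summable. ∎

**Lemma 4.** *Fix coefficients as in Lemma 3. If $\mu$ satisfies **H2** and has infinite support, then it is $J_0$-separated for $J_0(T)=\lceil\exp\exp\exp(CT)\rceil$.*

*Proof.* **A finite graph.** Let $T$ be large, and condition on $x=w_{-T}$ with $|x|\le e^T$. There are at most $M=m^{T+2}$ points $h_u(x)$ with $|u|\le T+1$, and they lie in $B(0,2^M)$.

Put $j_1=M$ and $j_{i+1}=2j_i^3$. The intervals $(2^{-j_i^3},2^{-j_i/2}]$ are disjoint, so one of the first $M^2$ contains no distance between two of these points. Let $j$ be the first such $j_i$. Then $j^3\le J_0(T)$.

Being within $2^{-j^3}$ is an equivalence relation on these points. Call its classes *vertices*, and represent each by a point with a shortest word. A vertex is *inner* if this word has length at most $T$. Since $L2^{-j^3}\le2^{-j/2}$, each letter sends an inner vertex to a well-defined vertex. The path $w_{-T},\dots,w_0$ induces a random walk on inner vertices.

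For an inner vertex $y$, let $V_y$ be the set of vertices from which $y$ can be reached, including $y$. Every vertex of $V_y$ other than $y$ has a letter that stays in $V_y$. By Lemma 3, at most $q+1$ vertices of $V_y$ have two or more such letters. Call these the *forks* of $V_y$.

**Returns are unlikely.** Call $y$ a *trap* if at most $q+1$ vertices are reachable from it and all of them are inner. Suppose $y$ is not a trap, and let $y'\in V_y$. Not every vertex reachable from $y'$ can be a fork of $V_y$, since $y$ would then be a trap. Every non-fork in $V_y$ has a letter leaving $V_y$, because $m\ge2$. So some word of length at most $q+2$ leads from $y'$ out of $V_y$.

The walk never re-enters $V_y$ after leaving it. Hence, started at $y$, it is at $y$ after $k$ steps with probability at most $Ce^{-ck}$. Outside an event of probability $CT^2e^{-c\sqrt T}$, either the walk visits a trap, or no vertex is visited at two times $\sqrt T$ or more apart.

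If the walk visits a trap, then the vertex of $w_0$ is a trap. Every $h_u(w_0)$ is then within $(|u|+1)L^{|u|}2^{-j^3}$ of one of at most $q+1$ representatives. If this happens for infinitely many $T$, the orbit of $w_0$ is finite. That event has probability zero, since the empirical measures of $(w_k)_{k\ge0}$ converge weakly to $\mu$.

Fix $\varepsilon>0$. We conclude that, almost surely, the following event $E_T$ occurs for all large $T$:

- $|w_{-T}|\le e^T$;
- no vertex is visited at two times $\sqrt T$ or more apart;
- the word $(U_{-T+1},\dots,U_0)$ has weight at most $e^{-T(H-\varepsilon)}$.

**Proof of (S2).** A walk ending at $y$ stays in $V_y$, so it is determined by its letters at forks. On $E_T$ there are at most $(q+1)(\sqrt T+1)$ such letters. A ball of radius $2^{-J_0(T)}$ meets at most one vertex. Lemma 1 therefore applies with $M_T=m^{(q+1)(\sqrt T+1)}e^{-T(H-\varepsilon)}$. Let $\varepsilon\to0$.

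**Proof of (S1).** On $E_T$ we have $|w_0-w_{-T}|>2^{-J_0(T)}$. As $J_0$ increases to infinity, it remains to show that $w_0\ne w_{-k}$ almost surely, for each $k\ge1$.

Otherwise the event $\{w_0=w_{-k},\ U_1\ne U_{-k+1}\}$ has positive probability, and by ergodicity it occurs at infinitely many negative times. We have just seen that no point is visited at infinitely many negative times. So these occurrences involve infinitely many distinct points. A long finite piece of the path then forms a set $V$ in which all points but at most one have degree at least $1$, and $q+2$ points have degree at least $2$. This contradicts Lemma 3 for large $j$. ∎

### C.2 The moment bound

No invariant measure appears in this subsection. Fix $\varepsilon\in(0,\frac12)$, $H_*\in(0,\log m]$ and $D_*\in(0,d]$, and let $s=\lceil D_*\rceil$. Let $N$ be large, and take

$$K=\lceil\log^2N\rceil,\qquad\delta=2^{-j}\le e^{-\varepsilon N},\qquad r>0.$$

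A superscript $\circ$ means that level $j$ has been deleted from (4). Fix a residue modulo $K$. The *checkpoints* are the times $k\in[K,N)$ with this residue.

Fix $\theta\in\Theta$. A *path* is a word $v$ of length $N$ together with points $x_0,\dots,x_N$ such that $|x_k-h^\circ_{v_k}(x_{k-1})|\le\delta$. By (F3), trajectories of the maps $h_a$ are paths. A checkpoint $k$ is *clean* if

$$|x_k-x_{k'}|>2\sqrt d\,\delta\ \text{ for all }k'\ne k,\qquad (P^\circ)^K\big(x_{k-K},B(x_k,L^{2K}\delta)\big)\le e^{-KH_*}.\tag{6}$$

A path is *regular* if it has the following two properties.

- **(R1)** At most $\varepsilon N/K$ checkpoints are not clean.
- **(R2)** For every $0\le k\le N$, there are an orthonormal basis $e_1,\dots,e_d$ and positive numbers $\alpha_1,\dots,\alpha_s$ with
$$\alpha_1\cdots\alpha_{s-1}\alpha_s^{D_*-s+1}\ge e^{-(N-k)H_*-\varepsilon N},$$
such that $|B_N\cdots B_{k+1}e|\ge\alpha_i|e|$ for all $i\le s$, all $e\in\operatorname{span}(e_1,\dots,e_i)$ and all matrices with $\|B_l-J_{h^\circ_{v_l}}(x_{l-1})\|\le e^{-\varepsilon N/2}$.

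Once the levels other than $j$ are fixed, regularity is a Borel property of the word and the points alone. Let $X=X(\theta,x,y)$ be the total weight of the words whose trajectory from $x$ is regular and ends in $B(y,3r)$.

**Lemma 5.** *For every integer $Q\ge1$ and all $N\ge N_0(Q,\varepsilon)$, the expectation over the coefficients satisfies*

$$\mathbb E\big(X-e^{-NH_*+C\varepsilon N}\big)_+^Q\le\big(e^{C\varepsilon N}\delta^{-\kappa d}r^{D_*}\big)^Q.$$

*Proof.* Condition on all levels other than $j$. Partition $\mathbb R^d$ into cubes of side $\delta$, called *cells*. For a set $O$ of at most $N^2$ points, call a checkpoint $k$ *fresh* if it is clean and $\operatorname{dist}(x_k,O)>2\sqrt d\,\delta$.

**Step 1: paths without fresh checkpoints have small weight.** The *itinerary* of a path after a checkpoint $k$ consists of the letters $v_{k+1},\dots,v_N$ and the cells visited at later checkpoints. Its weight is the weight of these letters. Let $\mathcal J(O,k,\Delta)$ be the set of itineraries of regular paths that are in the cell $\Delta$ at time $k$ and have no fresh checkpoint after $k$. We claim that

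$$\text{the total weight of }\mathcal J(O,k,\Delta)\text{ is at most }e^{-(N-k)H_*+C\varepsilon N}.\tag{7}$$

For $K$ steps after visiting a cell, a path stays within $(\sqrt d+K)L^K\delta\le\frac12L^{2K}\delta$ of the $h^\circ$-trajectory, with the same letters, of any point of that cell.

Fix which checkpoints are clean; there are at most $2^{N/K}$ choices. Consider a block between consecutive checkpoints, with a given initial cell.

- Suppose the block ends at a clean checkpoint. Its final cell is then near $O$, which leaves at most $CN^2$ choices. For each choice, take one path realizing it. Every word joining the same two cells is counted by the probability in (6) for that path. These words therefore have total weight at most $e^{-KH_*}$.
- Otherwise, each word allows at most $CL^{2Kd}$ final cells.

The letters after the last checkpoint contribute a factor at most $1$. At least $(N-k-K-\varepsilon N)/K$ blocks end at clean checkpoints. The total weight is thus at most

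$$(CN^2)^{N/K}\,(CL^{2Kd})^{\varepsilon N/K}\,e^{-(N-k-K-\varepsilon N)H_*}.$$

Since $(\log N)/K\to0$, this proves (7).

Apply (7) at the first checkpoint and sum over the preceding letters. The words with a regular trajectory from $x$ and no fresh checkpoint have total weight at most $b_0:=e^{-NH_*+C\varepsilon N}$.

**Step 2: successful tuples.** Call a tuple of words $(v^1,\dots,v^i)$ *successful* if each trajectory from $x$ is regular, ends in $B(y,3r)$, and has a checkpoint that is fresh with respect to the union of the preceding trajectories. Let $Z_i$ be the sum of $p_{v^1}\cdots p_{v^i}$ over successful tuples, with $Z_0=1$. Since $Q(N+1)\le N^2$, Step 1 gives $Z_Q\ge(X-b_0)_+^Q$. It suffices to prove that, for $i<Q$,

$$\mathbb EZ_{i+1}\le e^{C\varepsilon N}\delta^{-\kappa d}r^{D_*}\,\mathbb EZ_i.\tag{8}$$

**Step 3: isolating one coefficient.** Fix $v^1,\dots,v^i$. Let $I$ be the indicator of their success, and let $O$ be the union of their trajectories. Fix a further word $v$, with trajectory $(x_l)$, and a checkpoint $k$. Let $G_{v,k}$ be the event that this trajectory is regular, ends in $B(y,3r)$, and has $k$ as its last fresh checkpoint.

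For a site $c$, let $F_c$ be the event that $c=c(x_k,\min S_{v_{k+1}})$ and that no point of $O\cup\{x_0,\dots,x_{k-1}\}$ touches $c$. These events are disjoint. By (F1) and (F2), their union contains $G_{v,k}$.

Changing $t_{j,c}$ does not change a trajectory up to and including the first time it touches $c$. Hence $F_c$ does not depend on $t_{j,c}$. On $F_c$, neither do $O$, $I$ and $x_0,\dots,x_k$.

Condition on all coefficients except $t_{j,c}$, and suppose $F_c$ holds. By (F2), $x_{k+1}$ is an affine function of $t_{j,c}$ and is uniform on a cube of side $2\tau\eta\delta^\kappa/b$. Let $\Delta$ be the cell of $x_k$. For $\iota\in\mathcal J(O,k,\Delta)$, let $Y_\iota$ be the set of values of $x_{k+1}$ for which $G_{v,k}$ occurs with itinerary $\iota$.

**Step 4: the volume of $Y_\iota$.** Consider the trajectories belonging to two points of $Y_\iota$. Since $k$ is clean for both, neither touches $c$ after time $k$. From time $k+1$ on, both are therefore trajectories of the same maps, namely those with $t_{j,c}=0$. They share an itinerary, so they stay within $L^{2K}\delta$ of each other.

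Fix one point of $Y_\iota$ as a reference. By the mean value formula, any two of these trajectories satisfy

$$x_N-x_N'=B_N\cdots B_{k+2}\,(x_{k+1}-x'_{k+1}).$$

Here each $B_l$ is an average of Jacobians over a segment. It lies within $CL^{2K}\delta\le e^{-\varepsilon N/2}$ of the Jacobian of $h^\circ_{v_l}$ along the reference trajectory.

Use the basis given by (R2) for the reference trajectory at time $k+1$. For each $\nu\le s$, two points of $Y_\iota$ with the same coordinates beyond the $\nu$-th are within $6r/\alpha_\nu$ of each other. Also, $Y_\iota$ has diameter at most $1$. Integrating one coordinate at a time, starting with the first, gives

$$\operatorname{vol}(Y_\iota)\le\prod_{\nu\le s}\min\{1,6r/\alpha_\nu\}\le(6r)^{D_*}e^{(N-k)H_*+\varepsilon N}.$$

**Step 5: summation.** Divide by the volume of the cube, and sum over $\iota$ and $c$:

$$\mathbb E[I\,\mathbf 1_{G_{v,k}}]\le C\delta^{-\kappa d}r^{D_*}e^{(N-k)H_*+\varepsilon N}\;\mathbb E\Big[I\cdot\#\{\iota\in\mathcal J(O,k,\Delta):\ \iota\text{ has letters }v_{k+1},\dots,v_N\}\Big].$$

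The cell $\Delta$ depends on $v$ only through $v_1,\dots,v_k$. Multiply by $p_v$ and sum over the later letters using (7). The factors $e^{\pm(N-k)H_*}$ cancel. Then sum over the earlier letters, over the at most $N$ checkpoints, and over $v^1,\dots,v^i$ with their weights. This gives (8). ∎

### C.3 From paths to invariant measures

**Lemma 6.** *For almost all coefficients, the following holds for every $\theta\in\Theta$ and every $J$-separated $\mu$ that satisfies **H2** and has $D>0$. Write $K=\lceil\log^2N\rceil$. Let $\varepsilon\in(0,\frac12)$ be rational, and let $\delta_N,r_N\in\{2^{-1},2^{-2},\dots\}$ satisfy*

$$\delta_N\le\min\{e^{-\varepsilon N},\ L^{-3K}2^{-J(K)}\}$$

*for large $N$. Then almost surely, for all large $N$,*

$$\min_{1\le k\le N}|w_0-w_{-k}|>2^{-J(K)-1},\tag{9}$$

$$\max\{P^N(w_{-N},B(w_0,r_N)),\ \mu(B(w_0,r_N))\}\le e^{C\varepsilon N}\big(e^{-NH}+\delta_N^{-C}r_N^{D-2\varepsilon}\big).\tag{10}$$

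*Proof.* **The null set.** Fix rational $\varepsilon,H_*,D_*$. For each $N$, each dyadic $\delta\le e^{-\varepsilon N}$ and each dyadic $r<1$, put $\Gamma=e^N/(\delta r)$. Take nets of mesh $\delta re^{-C_1N}$ for $\theta\in\Theta$, $x\in B(0,e^N)$ and $y\in B(0,e^{C_1N})$, where $C_1$ is a large constant. Together with the residue modulo $K$, there are at most $\Gamma^{C_2}$ choices.

Take $Q\ge(C_2+1)/\varepsilon$. By Lemma 5 and Markov's inequality, for large $N$ the bound

$$X\le e^{C\varepsilon N}\big(e^{-NH_*}+\Gamma^\varepsilon\delta^{-\kappa d}r^{D_*}\big)\tag{11}$$

holds for all these choices with probability at least $1-\Gamma^{-1}$. The sum of $\Gamma^{-1}$ over $(N,\delta,r)$ is finite. So for almost all coefficients and every rational triple, (11) holds on the nets for all large $N$ and all such $\delta,r$. This event does not refer to $\mu$. Fix coefficients in it.

**Proof of (9).** Lags $k\le K$ are covered by (S1). Let $K<k\le e^{\sqrt K}$, and consider the event

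$$|w_0-w_{-k}|\le2^{-J(K)-1}\quad\text{and}\quad P^K(w_{-K},B(w_0,2^{-J(K)}))\le e^{-KH/2}.$$

On this event, $w_0$ falls in a ball that is known at time $-K$ and has conditional probability at most $e^{-KH/2}$. So the event has probability at most $e^{-KH/2}$. These bounds are summable over $k$ and $K$. Since $N\le e^{\sqrt K}$, (S2) now gives (9).

**Rounded trajectories are regular.** Choose positive rationals $H_*\in(H-\varepsilon/2,H)$ and $D_*\in(D-\varepsilon,D)$. Write $\delta=\delta_N$ and $r=r_N$.

When $|w_{-N}|\le e^N$, round $\theta$ and $w_{-N}$ to the nets. Let $x_0,\dots,x_N$ be the trajectory of the rounded system along $(U_{-N+1},\dots,U_0)$. If $C_1$ is large enough, the bounds of Section A.1 give the following:

- $|x_k-w_{k-N}|\le\delta r$ for all $k$;
- rounding changes the maps and their Jacobians by at most $\delta$ at all points reachable from $w_{-N}$ in at most $N$ steps;
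- rounding changes the weight of any word of length at most $N$ by at most a factor $2$.

By Lemma 2 and (F3), the rounded trajectory satisfies (R2) for all large $N$.

For (R1), let $G$ be the event that, for all $N\ge N_1$, both (9) and

$$P^K(w_{-K},B(w_0,2^{-J(K)}))\le\tfrac12e^{-KH_*}$$

hold. Choose $N_1$ so that $\mathbb P(G)>1-\varepsilon/4$. *Mark* a time $k\in[0,N]$ if the process shifted to time $k-N$ lies in $G$. By Birkhoff's theorem, at most $\varepsilon N/2$ times are unmarked when $N$ is large.

Every marked $k\ge K$ satisfies the second condition in (6). Indeed, in the unrounded system, each word counted there sends $w_{k-K-N}$ to within $L^{3K}\delta\le2^{-J(K)}$ of $w_{k-N}$.

By (9), the points $x_k$ at marked times are pairwise more than $(\frac12L^{3K}-2)\delta$ apart. Each unmarked point can therefore spoil the first condition in (6) for at most one marked time. So (6) fails for at most $\varepsilon N$ times in $[K,N)$, and (R1) holds for some residue modulo $K$.

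**Proof of (10).** Let $E_N$ be the event that $|w_{-N}|\le e^N$ and that the rounded trajectory is regular for some residue. It occurs almost surely for all large $N$. On $E_N$, if $w_0\in B(y,r)$, then $|y|\le e^{C_1N}$ and $x_N$ is within $3r$ of the net point nearest to $y$. Thus $\mathbb P(E_N,\ w_0\in B(y,r)\mid w_{-N})$ is at most $2K$ times the right side of (11). Lemma 1 gives (10). ∎

### C.4 Conclusion of the proof

Fix coefficients for which Lemmas 3 and 6 hold. Let $\mu$ satisfy **H2** and have infinite support. If $D=0$, Proposition 1 already gives the result, so assume $D>0$.

**Improving the scale.** Write $\phi(N)=\lceil\log^2N\rceil$. Suppose $\mu$ is $J$-separated, and put

$$J'(N)=\big(N+J(\phi(N))\big)^2.$$

Apply Lemma 6 with $\delta_N=2^{-N-J(\phi(N))}$, $r_N=2^{-J'(N)}$ and any small rational $\varepsilon<D/2$. The term $\delta_N^{-C}r_N^{D-2\varepsilon}$ decays faster than any exponential. Letting $\varepsilon\to0$ in (10) gives (S2) for $J'$, and (9) gives (S1). Hence $\mu$ is $J'$-separated.

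Start from $J_0$ of Lemma 4, and apply this step four times to obtain $J_4$. The fourth iterate of $\phi$ is $o(\log\log\log N)$, so $J_0(\phi^{\circ4}(N))\le N$ for large $N$. Therefore $J_4$ grows at most polynomially, and $J_4(\phi(N))=o(N)$.

**The lower bound.** We can now apply Lemma 6 with $J=J_4$ and with

$$\tfrac12e^{-\varepsilon N}<\delta_N\le e^{-\varepsilon N},\qquad\tfrac12e^{-NH/d}<r_N\le e^{-NH/d}.$$

Since $D\le d$, we have $e^{-NH}\le2^dr_N^D$. So (10) gives, almost surely for large $N$,

$$\mu(B(w_0,r_N))\le e^{C\varepsilon N}r_N^D.$$

The ratios $r_{N+1}/r_N$ are bounded below, and therefore

$$\liminf_{r\to0}\frac{\log\mu(B(w_0,r))}{\log r}\ge D-\frac{Cd\,\varepsilon}H.$$

Let $\varepsilon\to0$ and combine with Proposition 1. ∎

## D Remaining Proofs

**Proof of Corollary 1.** Determinants are multiplicative, so $\Lambda(d)=\mathbb E\log|\det A_0|$. By (3), $D=d$ exactly when $H+\Lambda(d)\ge0$. Apply Theorem 1. ∎

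**Proof of Proposition 2.** The factor by which $\wedge^iA_k$ stretches a vector lies between the product of the $i$ smallest and the product of the $i$ largest singular values of $A_k$. Multiplying along the trajectory and taking expectations of logarithms gives $|\Lambda(i)+i\gamma|\le V$. By linear interpolation, $|\Lambda(s)+s\gamma|\le V$ for all $s\in[0,d]$. Now use (3) and Theorem 1. ∎

**Proof of Proposition 3.** Take $\gamma=-\log(1-\eta\lambda)$. For $\ell_0$, the singular values of $J$ are $e^{-\gamma}(1-\xi_i)$, where $\xi_i\ge0$ and $\sum_i\xi_i\le\frac12$. Hence

$$\sum_i|\gamma+\log\sigma_i(J)|=-\log\prod_i(1-\xi_i)\le\log2.$$

The perturbation changes $J$ by $O(\tau)$ uniformly, so $V\le1$ for small $\tau$. Apply Proposition 2 with $H=\log(n/b)$. ∎

**Proof of Proposition 4.** For $|\xi|\le\frac12$ we have $-\log(1-\xi)\le2|\xi|$. Summing over the eigenvalues of $\eta\nabla^2\tilde{\mathcal R}_U(W)$ gives $-\mathbb E\log|\det J|\le H$. Apply Corollary 1. ∎
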